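\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bigO}{\mathcal{O}}

\title{A Short Convergence Proof for Anderson Accelerated\\ Perturbed Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Dallas's local convergence theorem for perturbed Newton methods with $\gamma$-safeguarded Anderson acceleration at a 2-regular singular root. Each of the two errors combined in an Anderson step is nearly the length of its Newton step times a fixed null vector, and the safeguard prevents the weighted lengths from cancelling. This gives invariance of the starlike domain, convergence, and both error estimates. As in the earlier result for Newton's method, the optimization gain is that of the safeguarded step; we show that no such theorem holds with the unsafeguarded gain. The argument also gives the exact asymptotic convergence factor, which is $(\sqrt3-1)/2$ whenever the safeguarding parameter is at least this number.
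\end{abstract}

\section{Introduction}

Let $x^*$ be a root of $f:\mathbb{R}^n\to\mathbb{R}^n$ at which the Jacobian is singular. Under a second-order condition called 2-regularity, Newton's method converges to $x^*$ from a starlike domain, but asymptotically it only halves the error at each step \cite{DeKeKe83,Gr80}. Izmailov, Kurennoy, and Solodov \cite{IzKuSo18} showed that this behavior is shared by a class of \emph{perturbed Newton methods} (pNMs) that includes the Levenberg-Marquardt method. Anderson acceleration \cite{An65} is a natural remedy for the slow convergence. The difficulty is that an extrapolated iterate can leave the starlike domain, and then the next step need not exist. The theory of Anderson acceleration for contractions, such as \cite{EPRX20,QuLiDe26}, does not cover this situation.

Dallas and Pollock \cite{DaPo23} introduced $\gamma$-safeguarding to keep the iterates in the domain, and proved local convergence for Newton's method when the null space is one-dimensional. With Rebholz, they then gave an adaptive version of the safeguard \cite{DaPoRe24}. Dallas \cite[Theorem 4.1]{Da25} extended the convergence theorem to pNMs by combining the error expansion of \cite{IzKuSo18} with the proof of \cite[Theorem 6.1]{DaPo23}. The analysis in \cite{DaPo23} starts from an expansion of $f'(x)^{-1}$ and splits the null component of the error into five terms. It compares partial sums of these terms through the notions of pair type and compatibility, and completes the safeguarded estimate in an appendix.

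Theorem \ref{thm:main} below is the theorem of \cite{Da25}, proved from Taylor's formula and elementary linear algebra. We keep two ideas from \cite{DaPo23}: the safeguard limits cancellation along the null space, and the new error should be compared with the mixed residual. The simplification is to normalize every vector by the length of the corresponding pNM step. These are the lengths the safeguard controls, so the new error and the negative of the mixed residual are seen at once to be nearly the same positive multiple of the null vector. No classification of iterates is needed, and the only induction hypothesis is that the last two iterates lie in the domain. We also prove the required estimate for a single pNM step, by one rescaling of the linear system. None of the results cited above is used in the proofs.

Section \ref{sec:pnm} treats a single pNM step, and Section \ref{sec:aa} treats the safeguard. The theorem is proved in Section \ref{subsec:linear}. The remaining sections give consequences, and two examples that explain how the gain and the domain in \cite{Da25} must be understood.

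Throughout, $\|\cdot\|$ is the Euclidean norm and $e_k=x_k-x^*$. The null space and range of $f'(x^*)$ are $N$ and $R$, with orthogonal projections $P_N$ and $P_R$. As in \cite{Da25}, we take $R=N^\perp$. This is arranged by the orthogonal changes of variables in a singular value decomposition of $f'(x^*)$, which preserve the iterations below.

\section{Perturbed Newton Methods}
\label{sec:pnm}

The pNM step $w_{k+1}$ at $x_k$ solves
\begin{align}
\label{eq:pnm}
\big(f'(x_k)+\Omega_k\big)w_{k+1}=-\big(f(x_k)-\omega_k\big),
\end{align}
where the matrix $\Omega_k$ and the vector $\omega_k$ are perturbations. For a unit vector $v^*\in N$, define the starlike domains
\begin{align*}
W(\varepsilon,\delta)=\left\{x:\ 0<\|x-x^*\|<\varepsilon,\ \ \left\|\frac{x-x^*}{\|x-x^*\|}-v^*\right\|<\delta\right\}.
\end{align*}
Our hypotheses are those of \cite[Assumption 4.1]{Da25}.

\begin{assumption}
\label{ass}
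\leavevmode
\begin{enumerate}
\item $f$ is $C^2$, $f(x^*)=0$, and $f''(x)-f''(x^*)=\bigO(\|x-x^*\|)$ near $x^*$.
\item $N$ is spanned by the unit vector $v^*$.
\item $f$ is 2-regular along $v^*$, which here means $P_Nf''(x^*)(v^*,v^*)\neq0$.
\item For $x_k$ in some fixed domain $W(\bar\varepsilon,\bar\delta)$,
\begin{align*}
\Omega_k&=\bigO(\|e_k\|), & P_N\Omega_k&=\bigO(\|P_Re_k\|+\|e_k\|^2),\\
\omega_k&=\bigO(\|e_k\|^2), & P_N\omega_k&=\bigO(\|e_k\|\,\|P_Re_k\|+\|e_k\|^3).
\end{align*}
\end{enumerate}
\end{assumption}

In the proofs, $0<\varepsilon\le\delta$ and $\delta$ is sufficiently small. The constants in $\bigO(\cdot)$ may depend on the data in Assumption \ref{ass} and, in Section \ref{sec:cvg}, on the safeguarding parameter $r$. They never depend on $\varepsilon$, $\delta$, $k$, or the iterates.

The following lemma is a coarse form of \cite[Lemma 1]{IzKuSo18}. The matrix $L$ in its proof is the usual one in the definition of 2-regularity.

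\begin{lemma}
\label{lem:step}
Let Assumption \ref{ass} hold. If $\delta$ is sufficiently small, $\varepsilon\le\delta$, and $x_k\in W(\varepsilon,\delta)$, then \eqref{eq:pnm} has a unique solution, and
\begin{align}
\label{eq:step}
w_{k+1}=-\tfrac12\|e_k\|\big(v^*+\bigO(\delta)\big),\qquad P_R(e_k+w_{k+1})=\bigO(\|e_k\|^2).
\end{align}
\end{lemma}

\begin{proof}
Write $J=f'(x^*)$, $B=f''(x^*)$, and $L=J+P_NB(v^*,\cdot)$. If $Lz=0$, then the $R$ component of this equation gives $z\in N$, and the $N$ component gives $z=0$ by 2-regularity. So $L$ is invertible.

Let $t=\|e_k\|<\delta$. Then $e_k=t(v^*+\bigO(\delta))$, so $P_Re_k$, $Je_k$, and $P_N\Omega_k$ are $\bigO(\delta t)$, and $P_N\omega_k=\bigO(\delta t^2)$. Taylor's formula gives
\begin{align*}
f'(x_k)=J+tB(v^*,\cdot)+\bigO(\delta t),\qquad f(x_k)=Je_k+\tfrac12t^2B(v^*,v^*)+\bigO(\delta t^2).
\end{align*}
Multiply \eqref{eq:pnm} by the invertible matrix $D=P_R+t^{-1}P_N$. Since $DJ=J$ and $Lv^*=P_NB(v^*,v^*)$,
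\begin{align}
\label{eq:scaled}
D\big(f'(x_k)+\Omega_k\big)=L+\bigO(\delta),\qquad D\big(f(x_k)-\omega_k\big)=\tfrac12t\big(Lv^*+\bigO(\delta)\big).
\end{align}
For small $\delta$, the matrix $L+\bigO(\delta)$ has inverse $L^{-1}+\bigO(\delta)$. This proves unique solvability and the first estimate. In particular $w_{k+1}=\bigO(t)$, so \eqref{eq:pnm} itself reads $J(e_k+w_{k+1})=\bigO(t^2)$. The second estimate follows because $J=JP_R$ and $J$ is injective on $R$.
\end{proof}

We will use the first estimate in a normalized form. Since $e_k=\|e_k\|(v^*+\bigO(\delta))$, it gives
\begin{gather}
\label{eq:length}
\|w_{k+1}\|=\big(\tfrac12+\bigO(\delta)\big)\|e_k\|=\big(\tfrac12+\bigO(\delta)\big)\|P_Ne_k\|>0,\\
\label{eq:normalized}
e_k+w_{k+1}=\|w_{k+1}\|\big(v^*+\bigO(\delta)\big),\qquad -w_{k+1}=\|w_{k+1}\|\big(v^*+\bigO(\delta)\big).
\end{gather}

\section{Anderson Acceleration and Safeguarding}
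\label{sec:aa}

\subsection{Anderson Acceleration}

An Anderson step of depth one with coefficient $\alpha$, and its mixed residual, are
\begin{align}
\label{eq:aa}
x_{k+1}=(1-\alpha)(x_k+w_{k+1})+\alpha(x_{k-1}+w_k),\qquad w_{k+1}^{\alpha}=(1-\alpha)w_{k+1}+\alpha w_k.
\end{align}
Without safeguarding, $\alpha$ is the minimizer of $\|w_{k+1}^\alpha\|$, namely
\begin{align*}
\gamma=\frac{(w_{k+1}-w_k)^Tw_{k+1}}{\|w_{k+1}-w_k\|^2}.
\end{align*}
We set $\gamma=0$ if $w_{k+1}=w_k$, and we suppress the dependence of the coefficients on $k$.

\subsection{Adaptive $\gamma$-Safeguarding}

Fix $r\in(0,1)$, and let $\eta_{k+1}=\|w_{k+1}\|/\|w_k\|$ and $\beta=\min\{\eta_{k+1},r\}\,\eta_{k+1}$. The adaptive safeguard of \cite{DaPoRe24} takes
\begin{align}
\label{eq:safeguard}
\alpha=\lambda\gamma,\qquad
\lambda=\begin{cases}
0 & \text{if }\gamma=0\text{ or }\gamma\ge1,\\
\beta/(|\gamma|+\beta\gamma) & \text{if }\gamma<1\text{ and }|\gamma|>\beta(1-\gamma),\\
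1 & \text{otherwise.}
\end{cases}
\end{align}
Setting $x_1=x_0+w_1$ and using \eqref{eq:pnm}, \eqref{eq:aa}, and \eqref{eq:safeguard} for $k\ge1$ gives \cite[Algorithm 5]{Da25}. The \emph{optimization gain} \cite{EPRX20} of the step is
\begin{align}
\label{eq:gain}
\theta_{k+1}=\|w_{k+1}^{\alpha}\|/\|w_{k+1}\|.
\end{align}

The gain is evaluated at the coefficient $\alpha=\lambda\gamma$ that the algorithm uses. This is explicit in the result for Newton's method that \cite{Da25} extends; see \cite[Theorem 3.1]{DaPoRe24}, where it is written $\theta^\lambda_{k+1}$. In \cite{Da25} the gain is defined before the safeguard is introduced, so it could also be read as $\theta_{k+1}^{\rm opt}=\|w_{k+1}^\gamma\|/\|w_{k+1}\|$. Under that reading the theorem is false, already for $f(x)=x^2$ (Section \ref{subsec:gain}).

\begin{lemma}
\label{lem:safeguard}
If $w_k$ and $w_{k+1}$ are nonzero, then
\begin{align*}
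\alpha<1,\qquad |\alpha|\,\|w_k\|\le r(1-\alpha)\|w_{k+1}\|,\qquad \theta_{k+1}\le1.
\end{align*}
\end{lemma}

\begin{proof}
We have $0\le\lambda\le1$ and $|\alpha|\le\beta(1-\alpha)$. This is immediate in the first and third cases of \eqref{eq:safeguard}. In the second, $|\gamma|+\beta\gamma>\beta>0$, so $0<\lambda<1$ and $|\alpha|+\beta\alpha=\beta$. The first two claims follow because $0<\beta\le r\eta_{k+1}$. The function $\tau\mapsto\|w_{k+1}^\tau\|$ is convex and minimal at $\gamma$, and $\alpha$ lies between $0$ and $\gamma$. Hence $\|w_{k+1}^\alpha\|\le\|w_{k+1}\|$.
\end{proof}

\section{Convergence Analysis}
\label{sec:cvg}

\subsection{Linear Convergence}
\label{subsec:linear}

The next statement is \cite[Theorem 4.1]{Da25} with three small additions. The constant $\kappa$ can be any number in $(1/2,1)$, the gain estimate holds for the whole error, and any starting pair in the domain is allowed.

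\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass} hold, and let $r\in(0,1)$ and $\kappa\in(1/2,1)$. There are constants $\delta_0,c,C>0$ such that the following holds for $\hat W=W(\varepsilon,\delta)$ whenever $\delta\le\delta_0$ and $\varepsilon\le c\delta$. Let $x_0\in\hat W$, and let $x_1$ be either $x_0+w_1$ or any point of $\hat W$. Then the sequence generated by \eqref{eq:pnm}, \eqref{eq:aa}, and \eqref{eq:safeguard} is well defined, remains in $\hat W$, and converges to $x^*$. For all $k\ge1$, we have $\theta_{k+1}\le1$ and
\begin{gather}
\label{eq:range}
\|P_Re_{k+1}\|\le C\max\{\|e_k\|^2,\|e_{k-1}\|^2\},\\
\label{eq:null}
\|P_Ne_{k+1}\|\le\|e_{k+1}\|\le\kappa\,\theta_{k+1}\|P_Ne_k\|.
\end{gather}
\end{theorem}

\begin{proof}
Let $\varepsilon\le\delta$ and suppose that $x_{k-1},x_k\in\hat W$. By Lemma \ref{lem:step}, $w_k$ and $w_{k+1}$ exist and are nonzero, so $x_{k+1}$ is defined. Put
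\begin{align*}
a=(1-\alpha)\|w_{k+1}\|,\qquad b=\alpha\|w_k\|,\qquad s=a+b.
\end{align*}
Lemma \ref{lem:safeguard} says that $a>0$ and $|b|\le ra$. Hence $s>0$ and $a+|b|\le\frac{1+r}{1-r}\,s$. Inserting \eqref{eq:normalized}, at $x_k$ and at $x_{k-1}$, into \eqref{eq:aa} therefore gives
\begin{align}
\label{eq:key}
e_{k+1}=s\big(v^*+\bigO(\delta)\big),\qquad -w_{k+1}^\alpha=s\big(v^*+\bigO(\delta)\big).
\end{align}
Taking norms and using \eqref{eq:gain} and \eqref{eq:length}, we obtain
\begin{align}
\label{eq:two-sided}
\|e_{k+1}\|=\big(1+\bigO(\delta)\big)\theta_{k+1}\|w_{k+1}\|=\big(\tfrac12+\bigO(\delta)\big)\theta_{k+1}\|P_Ne_k\|.
\end{align}
This proves \eqref{eq:null} for small $\delta_0$. Since $\theta_{k+1}\le1$, it follows that $\|e_{k+1}\|\le\kappa\|e_k\|<\varepsilon$.

Let $M=\max\{\|e_k\|,\|e_{k-1}\|\}$. By \eqref{eq:step} and \eqref{eq:length}, $P_R(e_j+w_{j+1})=\bigO(M\|w_{j+1}\|)$ for $j=k-1,k$. Thus $P_Re_{k+1}=\bigO(M(a+|b|))=\bigO(Ms)$, and by \eqref{eq:key} there is a constant $C$ with
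\begin{align*}
\|P_Re_{k+1}\|\le CM\|e_{k+1}\|.
\end{align*}
This proves \eqref{eq:range}, since $\|e_{k+1}\|\le M$. It also controls the direction $u=e_{k+1}/\|e_{k+1}\|$. Indeed, $0<u^Tv^*\le1$ by \eqref{eq:key}, so
\begin{align}
\label{eq:angle}
\|u-v^*\|^2=2(1-u^Tv^*)\le2\big(1-(u^Tv^*)^2\big)=2\|P_Ru\|^2\le2C^2M^2.
\end{align}
Take $c=\min\{1,1/(2C)\}$. Then $M<\varepsilon\le c\delta$ gives $\|u-v^*\|<\delta$, and so $x_{k+1}\in\hat W$.

The same argument covers the step $x_1=x_0+w_1$, on setting $\alpha=0$, $x_{-1}=x_0$, and $w_0=w_1$. By induction, every iterate lies in $\hat W$ and $\|e_{k+1}\|\le\kappa^k\|e_1\|\to0$.
\end{proof}

We add two remarks on the scope of the theorem. First, it covers the use of depth one only asymptotically, as in \cite{Da25}. Whatever depth was used earlier, the theorem applies as soon as the safeguarded iteration runs from two consecutive iterates in $\hat W$, or from one such iterate followed by a plain pNM step.

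Second, when $x_1=x_0+w_1$, one domain serves for all $r\in(0,1)$. Choose the constants for $r=3/4$ and $\kappa\le2/3$. They also serve for $r<3/4$, since $r$ enters the proof only through $|b|\le ra$. For $r=3/4$ and small $\delta_0$, \eqref{eq:length} gives $\eta_{k+1}\le\frac23+\bigO(\delta)<\frac34$ for every $k\ge1$. So a larger $r$ produces the same values of $\beta$, and hence the same iterates.

\subsection{The Asymptotic Rate}

The bound $\theta_{k+1}\le1$ does not by itself show that the factor $1/2$ is improved. Estimate \eqref{eq:key} determines the improvement exactly.

\begin{corollary}
\label{cor:rate}
Let $q_0=(\sqrt3-1)/2\approx0.366$. Set $q=q_0$ if $r\ge q_0$, and let $q$ be the smaller root of $2q(1-rq)=1-r$ if $r<q_0$. Then $0<q<1/2$, and every sequence in Theorem \ref{thm:main} satisfies
\begin{align*}
\frac{\|e_{k+1}\|}{\|e_k\|}\to q,\qquad \frac{\|P_Ne_{k+1}\|}{\|P_Ne_k\|}\to q,\qquad \theta_{k+1}\to2q,\qquad \theta^{\rm opt}_{k+1}\to0.
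\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:angle}, $e_k/\|e_k\|\to v^*$. The sequence thus eventually lies in $W(c\delta,\delta)$ for every $\delta>0$, and each $\bigO(\delta)$ above may be replaced by $o(1)$ as $k\to\infty$. From \eqref{eq:length} and \eqref{eq:two-sided} we get $\eta_{k+2}=\frac12\theta_{k+1}+o(1)$. In particular, $\eta:=\eta_{k+1}\le3/4$ for large $k$. The cosine $\sigma$ of the angle between $w_k$ and $w_{k+1}$ tends to $1$, so for large $k$
\begin{align*}
\gamma=\frac{\eta(\eta-\sigma)}{1-2\sigma\eta+\eta^2}<0,\qquad \frac{|\gamma|}{1-\gamma}=\eta\,\frac{\sigma-\eta}{1-\sigma\eta}>r\eta\ge\beta.
\end{align*}
The second case of \eqref{eq:safeguard} applies, giving $\alpha=-\beta/(1-\beta)$ and $s=\|w_{k+1}\|(1-\beta/\eta)/(1-\beta)$. Since $\theta_{k+1}=(1+o(1))s/\|w_{k+1}\|$ by \eqref{eq:key},
\begin{align*}
\eta_{k+2}=\phi(\eta_{k+1})+o(1),\qquad
\phi(\eta)=\begin{cases}\dfrac{1}{2(1+\eta)} & \text{if }\eta\le r,\\[2ex] \dfrac{1-r}{2(1-r\eta)} & \text{if }\eta\ge r.\end{cases}
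\end{align*}
On $[0,3/4]$, $\phi$ is continuous, and $|\phi'|$ is at most $1/2$ on the first piece and at most $\frac18(\frac{16}{7})^2<\frac23$ on the second. If $r\ge q_0$, then $\phi(q_0)=q_0$. If $r<q_0$, then $\phi(r)>r$ and $\phi(1/2)<1/2$, so $\phi$ has a fixed point in $(r,1/2)$, which is the stated root. In both cases $\limsup|\eta_k-q|\le\frac23\limsup|\eta_k-q|$, and so $\eta_k\to q$. With \eqref{eq:length}, this gives the first three limits. Finally, comparing $\gamma$ with the coefficient $-\eta/(1-\eta)$ gives
\[
\theta^{\rm opt}_{k+1}\le\frac{1}{1-\eta}\left\|\frac{w_{k+1}}{\|w_{k+1}\|}-\frac{w_k}{\|w_k\|}\right\|\to0.\qedhere
\]
\end{proof}

\subsection{Special Case: Levenberg-Marquardt}

Suppose that items 1--3 of Assumption \ref{ass} hold, and consider the step
\begin{align*}
\big(f'(x_k)^Tf'(x_k)+\mu_kI\big)w_{k+1}=-f'(x_k)^Tf(x_k),\qquad 0\le\mu_k=\bigO(\|f(x_k)\|^2).
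\end{align*}
Equation \eqref{eq:scaled} with zero perturbations shows that $f'(x_k)^{-1}$ exists and is $\bigO(\|e_k\|^{-1})$ in a fixed starlike domain. As observed in \cite{IzKuSo18,Da25}, the step is then \eqref{eq:pnm} with $\Omega_k=\mu_kf'(x_k)^{-T}$ and $\omega_k=0$. Since $f(x_k)=\bigO(\|e_k\|)$, we get $\Omega_k=\bigO(\|f(x_k)\|)=\bigO(\|P_Re_k\|+\|e_k\|^2)$. Thus item 4 holds, and Theorem \ref{thm:main} and Corollary \ref{cor:rate} apply.

\section{Examples}

\subsection{The Gain}
\label{subsec:gain}

Take Newton's method for $f(x)=x^2$, with $x_0>0$ and $r\ge1/2$. Then $x_1=x_0/2$, $w_1=-x_0/2$, and $w_2=-x_0/4$, so $\gamma=-1$ and $\theta_2^{\rm opt}=0$. The safeguard gives $\beta=1/4$ and $\alpha=-1/3$, so $x_2=x_1/3\ne0$. Hence no estimate $\|P_Ne_{k+1}\|\le\kappa\theta^{\rm opt}_{k+1}\|P_Ne_k\|$ can hold. By Corollary \ref{cor:rate}, such an estimate in fact fails along every sequence in Theorem \ref{thm:main}. With the gain \eqref{eq:gain}, we have $\theta_2=2/3$ and $x_2=\frac12\theta_2x_1$, so $\kappa$ cannot be taken below $1/2$.

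\subsection{The Domain}

Take $f(y,z)=(y^2,z)$, $x^*=0$, $v^*=(1,0)$, $\Omega_k=0$, and $\omega_k=(0,\|x_k\|^2)$. Assumption \ref{ass} holds. From $x_0=(t,0)$, the plain pNM step leads to $x_1=(t/2,t^2)$, whose direction is at distance $2t+\bigO(t^3)$ from $v^*$. A restriction of the form $\varepsilon\le c\delta$ is therefore necessary for $\hat W$ to be invariant, even without acceleration. It is needed only for invariance. Convergence and the estimates \eqref{eq:range} and \eqref{eq:null} hold from $W(\varepsilon,\delta)$ for all $\varepsilon\le c\delta_0$ and $\delta\le\delta_0$, because this set lies in $W(c\delta_0,\delta_0)$.

\section{Conclusion}

Local convergence of $\gamma$-safeguarded Anderson accelerated pNMs rests on two facts. A pNM step nearly halves the error along the null vector, and the safeguard keeps the two weighted step lengths from cancelling. Together they give estimate \eqref{eq:key}, which leads to the theorem of \cite{Da25} and to the exact asymptotic rate. Like that theorem, the argument is restricted to $\dim N=1$: in \eqref{eq:angle}, we used that the range component controls the distance to $v^*$.

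\end{document}
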